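# A Short Proof of Posterior Contraction for Dynamic Correlation Matrices with Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifying the usual conditions for posterior contraction can be laborious in a hierarchical time series model. Coulson, Matteson and Wells carry out this verification for a factor stochastic volatility model with dynamic shrinkage priors. They obtain the rate $n^{-1/(2+c_\theta)}$ in averaged Hellinger distance, conditionally on the latent path, where $c_\theta$ is the number of parameters. We give an elementary proof of their theorem. The posterior density integrates to one and is nearly constant on polynomially small cubes, so it cannot be very large. This one bound reduces the theorem to computing the mean of the square root of a likelihood ratio. The proof uses no tests, covering numbers, Kullback–Leibler neighborhoods or general contraction theorem, and it improves the rate to $(\log n)/\sqrt n$.

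## 1 Introduction

Standard routes to a posterior contraction rate include tests built from metric entropy [4], bracketing [8], and sums of prior masses over a cover [6, 11, 12]. Each covers the parameter space to control the numerator of Bayes' formula, and each needs a separate prior concentration argument for the denominator. In a hierarchical model, both steps can be long.

Coulson, Matteson and Wells [3] take the first route for their DSP-MFSV-CAPM model, which combines dynamic shrinkage priors (DSP) [5] with multivariate factor stochastic volatility. Their main result, Theorem 5, rests on four propositions: an entropy bound, a construction of tests, a Kullback–Leibler prior mass bound, and a localization of the latent processes. It also uses Birgé's testing lemma and the general contraction theorem in [4]. We know of no other proof of their result.

The closest precedent for our argument is due to Walker and Hjort [10]; see also [1, Section 3.1]. To prove consistency, they split the likelihood ratio into two square roots. One is bounded by its maximum, and the other is handled by taking expectations. They assume a growth condition on the maximized likelihood, and they treat the denominator by Kullback–Leibler support. Bariletto and Walker [2] likewise relate inconsistency to exponentially large likelihood ratios.

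We apply this splitting to the density $w_n$ of the posterior with respect to the prior. Since $w_n$ is proportional to the likelihood $L_n$,

$$
w_n(\theta)=\sqrt{w_n(\theta)\,w_n(\theta_0)}\;\sqrt{L_n(\theta)/L_n(\theta_0)}. \tag{1}
$$

A single upper bound on $w_n$ therefore controls the numerator and the denominator together. We obtain that bound from a crude derivative estimate and the fact that the posterior has total mass one.

The result is a self-contained proof of Theorem 5 of [3], with the same model, prior, sieve and distance, and with a faster rate. Section 2 recalls the model and specifies the posterior. Section 3 states the results, and Section 4 concludes. The complete proof is in Section A of the supplement. Sections B and C are not needed for it: the first removes the sieve, and the second explains why the theorem must be read conditionally on the latent path.

## 2 Model for returns

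### Terminology and notation

There are $N$ assets and $r$ latent factors, both fixed as the sample size $n$ grows. The excess asset returns are $\boldsymbol r_t\in\mathbb R^N$, and the excess market return is $r_{M,t}$. The parameter $\theta\in\Theta$ has $c_\theta$ coordinates. Probabilities and expectations are taken under a fixed $\theta_0\in\Theta$ unless they refer to the prior. The positive constants $c$ and $C$ depend only on $N$, $r$ and $\theta_0$, and may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms.

### 2.1 Observation equation

The model contains $r+N$ independent stationary Gaussian log-volatility processes,

$$
h_{t,j}=\mu_j+\psi_j(h_{t-1,j}-\mu_j)+\sigma_j\eta_{t,j},\qquad \eta_{t,j}\sim N(0,1),\quad |\psi_j|<1,\quad \sigma_j>0 .
$$

The first $r$ belong to the factors and have $\mu_j=0$. The other $N$ are idiosyncratic. In [3] the two groups are written $\tilde h$ and $\bar h$.

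The true latent path $\boldsymbol S_{0,n}$ includes these processes and the regression coefficients $\boldsymbol\alpha_t,\boldsymbol\beta_t$. Let $\mathcal F_n$ be the $\sigma$-field generated by $\boldsymbol S_{0,n}$ and $r_{M,1:n}$. In the conditional experiment of [3, Section 4], the residuals

$$
\boldsymbol y_t=\boldsymbol r_t-\boldsymbol\alpha_t-\boldsymbol\beta_t r_{M,t},\qquad 1\le t\le n,
$$

are independent given $\mathcal F_n$, with $N_N(0,\Sigma_t(\theta))$ densities $q_{\theta,t}$. Here

$$
\Sigma_t(\theta)=\Lambda\operatorname{diag}(e^{v_{t,1}},\dots,e^{v_{t,r}})\Lambda^\top+\operatorname{diag}(e^{v_{t,r+1}},\dots,e^{v_{t,r+N}}). \tag{2}
$$

Two formulas for the exponents appear in [3]:

- **(a)** $v_{t,j}=\mu_j+\psi_j(h_{t-1,j}-\mu_j)+\sigma_j^2/2$, in its Section J.2;
- **(b)** $v_{t,j}=h_{t,j}$, in its Section 2.1.

All our arguments hold for both. The laws of $\boldsymbol\alpha_t$, $\boldsymbol\beta_t$ and $r_{M,t}$ will not be needed.

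### 2.2 Prior specification

The covariance (2) depends on $\theta$ only through

$$
\xi=\big(\Lambda,\ (\mu_j)_{j>r},\ (\psi_j)_j,\ (\sigma_j^2)_j\big)\in\mathbb R^D,\qquad D=Nr+2r+3N .
$$

Under the prior $\Pi_n$, the matrix $\Lambda$ and the remaining coordinates of $\xi$ are mutually independent, with

$$
\Lambda_{ik}\mid\tau_{ik}^2\sim N(0,\tau_{ik}^2),\qquad \tau_{ik}^2\mid\lambda_i^2\sim Ga(0.1,\,0.05\lambda_i^2),\qquad \lambda_i^2\sim Ga(1,1),
$$

$$
\mu_j\sim N(0,10),\qquad \tfrac{\psi_j+1}{2}\sim Beta(10,3),\qquad \sigma_j\sim Ga(\tfrac12,\tfrac12).
$$

Gamma distributions are given by shape and rate. Thus $\xi$ has a prior density $p$ that does not depend on $n$.

### 2.3 Posterior and limitations

The likelihood and posterior of the conditional experiment are

$$
L_n(\theta)=\prod_{t=1}^n q_{\theta,t}(\boldsymbol y_t),\qquad
\Pi_n(A\mid \boldsymbol r_{1:n},r_{M,1:n})=\frac{\int_A L_n\,d\Pi_n}{\int_\Theta L_n\,d\Pi_n}. \tag{3}
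$$

The denominator is positive. It is almost surely finite because $L_n(\theta)/L_n(\theta_0)$ has mean one. We abbreviate (3) to $\Pi_n(A\mid\text{data})$.

The notation in (3) follows [3] and suppresses the latent path. This is the posterior for which Theorem 5 of [3] is proved: Section J.6 there applies [4, Theorem 3] to the experiment with the path held fixed, and then substitutes the true path.

We make no contraction claim for the posterior with the path integrated out. Section C shows that for $r\ge2$ that posterior does not, in general, contract in the distance used below.

## 3 Posterior contraction

The averaged Hellinger distance, written $d_{n,\boldsymbol S_{0,n}}$ in [3], is defined by

$$
d_n^2(\theta,\theta_0)=\frac1n\sum_{t=1}^n H_t^2(\theta,\theta_0),\qquad H_t^2(\theta,\theta_0)=\int\big(\sqrt{q_{\theta,t}}-\sqrt{q_{\theta_0,t}}\big)^2 .
$$

For $n\ge16$, the constraints defining the sieve $\Theta_n$ of [3, Section J.1] include

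$$
\|\Lambda\|_F\le\log n,\qquad |\mu_j|\le\log n,\qquad \sigma_j^2\le\sqrt{\log n},\qquad \psi_j^2\le1-1/\log\log n .
$$

Hence $\theta\in\Theta_n$ implies that $\xi$ lies in the box

$$
K_n=\big\{\xi:\ |\Lambda_{ik}|\le\log n,\ \ |\mu_j|\le\log n,\ \ 0<\sigma_j^2\le\log n,\ \ |\psi_j|\le1-1/n\ \text{ for all } i,j,k\big\}.
$$

We use no other property of the sieve. The true value $\xi_0$ lies in $K_n$ for large $n$.

Both $L_n$ and $d_n(\cdot,\theta_0)$ are functions of $\xi$ alone, so all other parameters integrate out of (3). The posterior density of $\xi$ is $w_np$, where

$$
w_n(\xi)=\frac{L_n(\xi)}{\int L_n(\xi')\,p(\xi')\,d\xi'} .
$$

**Proposition 1.** *For all large $n$ there is an event $G_n$, with $\mathbb P(G_n^c)\le C/n$, on which $\sup_{\xi\in K_n}w_n(\xi)\le e^{C\log^2n}$.*

With high probability, $w_n$ varies by at most a factor $e$ on every cube of side $n^{-20}$ in $K_n$. Each such cube has prior mass at least $e^{-C\log^2n}$ and posterior mass at most one, which gives the bound. The details are in Section A.1.

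**Theorem 2.** *For all large $n$ and all $\delta>0$,*

$$
\mathbb E\,\Pi_n\big(\theta\in\Theta_n:\ d_n(\theta,\theta_0)\ge\delta\mid\text{data}\big)\le\frac Cn+\exp\Big\{C\log^2n-\frac{n\delta^2}{2}\Big\}. \tag{4}
$$

*In particular, let $\epsilon_n=c_\epsilon n^{-1/(2+c_\theta)}$ with any $c_\epsilon>0$, or let $\epsilon_n=(\log n)/\sqrt n$. Then, whenever $M_n\to\infty$,*

$$
\Pi_n\big(\theta\in\Theta_n:\ d_n(\theta,\theta_0)\ge M_n\epsilon_n\mid \boldsymbol r_{1:n},r_{M,1:n}\big)\xrightarrow{\ \mathbb P_{\theta_0}\ }0 .
$$

Proposition 1 bounds the first square root in (1). The second has conditional mean at most $e^{-nd_n^2/2}$. Integrating against the prior gives (4), as shown in Section A.2.

The first choice of $\epsilon_n$ is Theorem 5 of [3]. The second shows that the exponent in the rate need not deteriorate with the number of parameters.

## 4 Conclusion

The contraction theorem of [3] follows from one bound on the posterior density and the identity (1). The proof also shows which parts of the model matter. The factor stochastic volatility component enters through a derivative estimate and a lower bound on its prior density. The dynamic shrinkage parameters do not appear in the conditional likelihood, so they require no analysis. A contraction theorem for those parameters would need a different likelihood and distance.

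# Supplementary Material

## A Proof of the posterior contraction result

### A.1 Proof of Proposition 1

Throughout, $n$ is large. Define

$$
G_n=\Big\{\max_{0\le t\le n}\max_j|h_{t,j}|\le2\log n,\quad \max_{1\le t\le n}\|\boldsymbol y_t\|\le n\Big\}.
$$

The log-volatilities are stationary and Gaussian, so $\mathbb Ee^{|h_{t,j}|}$ and $\mathbb E\|\boldsymbol y_t\|^2=\mathbb E\operatorname{tr}\Sigma_t(\theta_0)$ are finite and do not depend on $t$. By Markov's inequality, each of the $O(n)$ constraints fails with probability $O(n^{-2})$. Hence $\mathbb P(G_n^c)\le C/n$.

*The log-likelihood has polynomially bounded derivatives.* Suppose that $G_n$ occurs and $\xi\in K_n$. Let $\partial$ denote the derivative in any one coordinate of $\xi$. Under either (a) or (b), we have $|v_{t,j}|\le5\log n$ and $|\partial v_{t,j}|\le3\log n$. The first term of (2) is positive semidefinite, and the second is at least $n^{-5}I_N$. Together with the product rule, this gives

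$$
\|\Sigma_t^{-1}\|\le n^5,\qquad \|\partial\Sigma_t\|\le Cn^5\log^3n\le n^6 .
$$

Therefore

$$
|\partial\log L_n|=\frac12\left|\sum_{t=1}^n\Big\{\boldsymbol y_t^\top\Sigma_t^{-1}(\partial\Sigma_t)\Sigma_t^{-1}\boldsymbol y_t-\operatorname{tr}\big(\Sigma_t^{-1}\partial\Sigma_t\big)\Big\}\right|
\le\frac n2\big(n^{18}+Nn^{11}\big)\le n^{19}. \tag{5}
$$

*The prior density is not too small.* The event that every $\tau_{ik}^2$ lies in $[1,2]$ has positive prior probability. Hence the density of $\Lambda$ is at least $c\,e^{-\|\Lambda\|_F^2/2}$. The densities of $\mu_j$, $\psi_j$ and $z=\sigma_j^2$ are proportional to

$$
e^{-\mu_j^2/20},\qquad (1+\psi_j)^9(1-\psi_j)^2,\qquad z^{-3/4}e^{-\sqrt z/2}.
$$

On $K_n$, these are at least $e^{-\log^2n}$, $n^{-11}$ and $n^{-1}$, respectively. Multiplying these bounds gives

$$
p\ge e^{-C\log^2n}\quad\text{on }K_n. \tag{6}
$$

*The posterior has mass one.* Every side of the box $K_n$ has length at least one, so each $\xi\in K_n$ belongs to a cube $B\subseteq K_n$ of side $n^{-20}$. On $G_n$, (5) shows that $\log w_n$ varies by at most $D/n\le1$ over $B$. Hence, by (6),

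$$
1\ \ge\ \int_B w_n\,p\ \ge\ e^{-1}w_n(\xi)\cdot n^{-20D}\,e^{-C\log^2n}.
$$

Rearranging and enlarging $C$ proves the proposition. $\square$

Polynomial bounds on $\Sigma_t^{-1}$ and $\partial\Sigma_t$, and the restriction to $\tau_{ik}^2\in[1,2]$, also appear in [3, Sections J.2 and J.4]. There they serve the entropy and Kullback–Leibler calculations.

### A.2 Proof of Theorem 2

Fix $\xi$. Conditional independence of the residuals gives

$$
\mathbb E\left[\sqrt{\frac{L_n(\xi)}{L_n(\xi_0)}}\ \middle|\ \mathcal F_n\right]
=\prod_{t=1}^n\int\sqrt{q_{\xi,t}\,q_{\xi_0,t}}
=\prod_{t=1}^n\Big(1-\tfrac12H_t^2(\xi,\xi_0)\Big)
\le e^{-nd_n^2(\xi,\xi_0)/2}. \tag{7}
$$

Take $n$ large enough that $\xi_0\in K_n$. On $G_n$, identity (1) and Proposition 1 give

$$
\Pi_n\big(\xi\in K_n:\ d_n(\xi,\xi_0)\ge\delta\mid\text{data}\big)
\le e^{C\log^2n}\int \mathbf 1\{d_n(\xi,\xi_0)\ge\delta\}\sqrt{\frac{L_n(\xi)}{L_n(\xi_0)}}\;p(\xi)\,d\xi .
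$$

For each $\xi$, the indicator is $\mathcal F_n$-measurable. By Tonelli's theorem and (7), the integral has expectation at most $e^{-n\delta^2/2}$. On $G_n^c$, we bound the posterior probability by one. Since $\theta\in\Theta_n$ implies $\xi\in K_n$, this proves (4).

The two choices of $\epsilon_n$ give $n\epsilon_n^2=c_\epsilon^2n^{c_\theta/(2+c_\theta)}$ and $n\epsilon_n^2=\log^2n$. In both cases, the right side of (4) tends to zero at $\delta=M_n\epsilon_n$. Markov's inequality then gives convergence in probability. $\square$

## B Removing the sieve

Theorem 5 of [3] leaves the posterior mass outside $\Theta_n$ uncontrolled. The same argument on a larger box controls it.

**Proposition B.1.** *For a sufficiently large constant $M$,*

$$
\mathbb E\,\Pi_n\big(\theta\in\Theta:\ d_n(\theta,\theta_0)\ge M(\log n)/\sqrt n\mid\text{data}\big)\to0 .
$$

*Proof.* For $u\ge\log n$, define

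$$
K(u)=\big\{\xi:\ |\Lambda_{ik}|\le e^u,\ \ \mu_j^2\le u,\ \ 0<\sigma_j^2\le u,\ \ |\psi_j|\le1-e^{-u}\ \text{ for all } i,j,k\big\}.
$$

On $G_n$ and for $\xi\in K(u)$, we have $\|\Sigma_t^{-1}\|\le e^{5u}$ and $\|\partial\Sigma_t\|\le e^{8u}$. The calculation in (5) then gives $|\partial\log L_n|\le e^{21u}$.

The scalar prior densities are at least $e^{-Cu}$ on $K(u)$. For the loadings, write $\tau_{ik}^2=g_{ik}/\lambda_i^2$, where the $g_{ik}\sim Ga(0.1,0.05)$ are independent of each other and of the $\lambda_i^2$. With prior probability at least $ce^{-2Nu}$, every $g_{ik}$ lies in $[2,4]$ and every $\lambda_i^2$ lies in $[e^{-2u},2e^{-2u}]$. In that case $\tau_{ik}^2\in[e^{2u},4e^{2u}]$, so each loading has conditional density at least $ce^{-u}$ on $[-e^u,e^u]$. Thus $p\ge e^{-Cu}$ on $K(u)$.

The last step of Section A.1, with cubes of side $e^{-22u}$, now gives

$$
\sup_{K(u)}w_n\le e^{C_1u}\quad\text{on }G_n, \tag{8}
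$$

for all large $n$, where $C_1$ does not depend on $n$ or $u$.

Taking $u=\log n$ shows that $w_n(\xi_0)\le n^{C_1}$ on $G_n$. We have $w_n(\xi)=w_n(\xi_0)L_n(\xi)/L_n(\xi_0)$, and the likelihood ratio has mean one. Hence, for every $u\ge\log n$,

$$
\mathbb E\big[\mathbf 1_{G_n}\Pi_n(\xi\notin K(u)\mid\text{data})\big]\le n^{C_1}\,\Pi_n(\xi\notin K(u))\le Cn^{C_1}e^{-\sqrt u/4}.
$$

The last step is Markov's inequality, since $|\Lambda_{ik}|$, $e^{|\mu_j|}$, $e^{\sigma_j/4}$ and $(1-|\psi_j|)^{-1}$ have finite prior means.

Choose $\sqrt u=4(C_1+1)\log n$, so that this bound is $C/n$. Inside $K(u)$, apply Section A.2 with (8) in place of Proposition 1. The expected posterior mass of $\{d_n\ge\delta\}$ is then at most $C/n+e^{C_1u-n\delta^2/2}$. This tends to zero at $\delta=M(\log n)/\sqrt n$ when $M$ is large. $\square$

## C Why the posterior is conditional on the latent path

Let $\Pi_n^*$ be the posterior of $\theta$ given the returns, with the latent path integrated out. Reordering the factors leaves the law of the returns unchanged [3, Section B], as with label switching in mixture models [9]. However, $d_n$ uses the true factor volatilities and therefore depends on their order.

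**Proposition C.1.** *Let $r\ge2$. Suppose that at $\theta_0$ we have $\psi_1=\psi_2\ne0$, $\sigma_1=\sigma_2$ and $\Lambda_{\cdot1}\ne\pm\Lambda_{\cdot2}$. Then there is $c>0$ such that, with probability tending to one,*

$$
\Pi_n^*\big(\theta\in E:\ d_n(\theta,\theta_0)\ge c\big)\ge\tfrac12\,\Pi_n^*(E)\qquad\text{for both } E=\Theta\text{ and }E=\Theta_n .
$$

Thus $\Pi_n^*$ does not contract around such a $\theta_0$ in $d_n$. The sieve-restricted statement could hold for it only if $\Pi_n^*(\Theta_n)\to0$ in probability.

*Proof.* Let $\theta'$ be $\theta$ with the parameters of factors 1 and 2 exchanged. The prior, the marginal likelihood and $E$ are all invariant under this exchange. It therefore suffices to show that, with probability tending to one,

$$
\max\{d_n(\theta,\theta_0),\,d_n(\theta',\theta_0)\}\ge c\quad\text{for all }\theta\in\Theta. \tag{9}
$$

Write $\Sigma_t(\theta)=\Sigma(\theta,x_t)$, where $x_t$ is the vector $h_{t-1}$ under (a) and $h_t$ under (b). Let $\nu$ be the law of $x_t$. Let $H(\theta,\vartheta;x)$ be the Hellinger distance between the centered normal laws with covariances $\Sigma(\theta,x)$ and $\Sigma(\vartheta,x)$. Define a pseudometric by $d_\infty^2(\theta,\vartheta)=\int H^2(\theta,\vartheta;x)\,\nu(dx)$.

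Since $|\psi_j|<1$, the bound $\|x-z\|_\infty\le s$ implies, for every $\theta$,

$$
e^{-s}\Sigma(\theta,x)\preceq\Sigma(\theta,z)\preceq e^{s}\Sigma(\theta,x).
$$

After a linear change of variables, the two normal laws become $N_N(0,I_N)$ and $N_N(0,V)$ with $e^{-s}I_N\preceq V\preceq e^sI_N$. Their Hellinger distance thus tends to zero with $s$, uniformly in $\theta$ and $x$. So the functions $x\mapsto H^2(\theta,\theta_0;x)$, for $\theta\in\Theta$, are uniformly bounded and equicontinuous.

By the ergodic theorem, the empirical law of $x_1,\dots,x_n$ almost surely converges weakly to $\nu$. Ranga Rao [7] proved that weak convergence of probability measures on a separable metric space implies uniform convergence of integrals over any uniformly bounded equicontinuous family. Hence $\sup_\theta|d_n(\theta,\theta_0)-d_\infty(\theta,\theta_0)|\to0$ almost surely.

The law $\nu$ is symmetric in its first two coordinates, so $d_\infty(\theta',\theta_0)=d_\infty(\theta,\theta_0')$. The triangle inequality gives

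$$
d_\infty(\theta,\theta_0)+d_\infty(\theta',\theta_0)\ge d_\infty(\theta_0,\theta_0')=:3c .
$$

Finally, with $v_1$, $v_2$ and $\Lambda$ evaluated at $\theta_0$,

$$
\Sigma(\theta_0,x)-\Sigma(\theta_0',x)=(e^{v_1}-e^{v_2})\big(\Lambda_{\cdot1}\Lambda_{\cdot1}^\top-\Lambda_{\cdot2}\Lambda_{\cdot2}^\top\big).
$$

This is nonzero for $\nu$-almost every $x$, so $c>0$. The uniform convergence now gives (9). $\square$

## References

[1] N. Bariletto, B. Flores and S. G. Walker. Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360, 2025.

[2] N. Bariletto and S. G. Walker. On a necessary condition for posterior inconsistency. arXiv:2510.18126, 2025.

[3] D. A. Coulson, D. S. Matteson and M. T. Wells. Modeling dynamic correlation matrices with shrinkage priors. arXiv:2605.06818, 2026.

[4] S. Ghosal and A. van der Vaart. Convergence rates of posterior distributions for noniid observations. *Annals of Statistics*, 35(1):192–223, 2007.

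[5] D. R. Kowal, D. S. Matteson and D. Ruppert. Dynamic shrinkage processes. *Journal of the Royal Statistical Society, Series B*, 81(4):781–804, 2019.

[6] R. Martin and L. Hong. On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103, 2012.

[7] R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics*, 33(2):659–680, 1962.

[8] X. Shen and L. Wasserman. Rates of convergence of posterior distributions. *Annals of Statistics*, 29(3):687–714, 2001.

[9] M. Stephens. Dealing with label switching in mixture models. *Journal of the Royal Statistical Society, Series B*, 62(4):795–809, 2000.

[10] S. G. Walker and N. L. Hjort. On Bayesian consistency. *Journal of the Royal Statistical Society, Series B*, 63(4):811–821, 2001.

[11] S. G. Walker, A. Lijoi and I. Prünster. On rates of convergence for posterior distributions in infinite-dimensional models. *Annals of Statistics*, 35(2):738–746, 2007.

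[12] Y. Xing. Convergence rates of posterior distributions for observations without the iid structure. arXiv:0811.4677, 2008.
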